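# The Asymptotic Capacity of Multi-User Pliable Private Information Retrieval with Separately Private Demands and Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** In single-server Pliable Private Information Retrieval (PPIR), a database is divided into $\Gamma$ classes, and a user wants any new message from a class that it must keep secret. Rayer, Rajput and Rajan gave schemes for one user, and for collaborating users, who can identify their side information. They observed that their single-user scheme partly exposes this side information. We determine the cost of removing the leak. We require the query to be independent of the demands and, separately, of the side information, both being uniform and independent across users. Suppose that all classes are identifiable and contain $\mu$ messages, and that each of $U$ users holds $k$ messages of every class. For fixed $U$ and $1\le k<\mu$, as $\Gamma\to\infty$, the least expected download over all schemes, linear or not, is
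$$(\lambda_U+o(1))\,\frac{\Gamma\ln(\mu/k)}{\ln\Gamma}$$
messages. The constant $\lambda_U$ is the value of an explicit finite optimization problem, and it equals $1$ exactly when $\mu>Uk$. As $U$ grows, it rises to a closed-form limit below $(1+\sqrt{k/\mu})/(1-\sqrt{k/\mu})$. For one user we also treat unequal classes of bounded size. For one user and equal identifiable classes, we find the least leakage at each integer download, up to a constant depending on $\mu$ and $k$.

## I. Introduction

The files that a user has cached can say as much about its interests as the request it is about to make. Private Information Retrieval (PIR) [1] hides the request, and cached side information makes this cheaper [5]. However, a query built from the cache may expose the cache. This paper studies that conflict in PPIR [2], where any new message from the desired class satisfies the user.

### A. Prior Work

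Obead, Lin and Rosnes [3] considered a user who holds $k_i$ of the $\mu_i$ messages of Class $i$ but cannot identify them. They showed that the optimal linear download is $\sum_i\min\{k_i+1,\mu_i-k_i\}$, which is at least $\Gamma$. Their scheme hides the demand and the side information jointly.

Rayer, Rajput and Rajan [4] let the user identify its side information in $\eta$ classes, and protected only the demand. Let $k_{un}$ be the largest $k_i$ among the other classes. Under conditions on the parameters, they achieve download $(k_{un}+1)(\Gamma-\eta+1)$ for one user and $(k_{un}+1)(\Gamma-\lceil(\eta-1)/U\rceil)$ for $U$ collaborating users. They point out that the side information is not fully hidden [4, Remark 5], and they give no converse.

For ordinary single-server PIR, Kadhe et al. [5] found the capacity under demand privacy and under joint privacy. Other models protect only part of the side information [6], allow bounded leakage [7], [8], or serve several users through an agent who holds the side information [9].

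We use several known ideas. Our answers are sums over disjoint sets of messages, as in the Partition and Code scheme [5]. Our converse applies the acyclic bound of index coding [10] along a random order, in the spirit of [11] and of the area theorem [12]. Inequality (7) adapts a classical inequality for increasing events under product measures [13], [14]. Related comparisons for sets of fixed size appear in [15].

### B. Contributions and organization

Our main result, Theorem 3, gives the asymptotic capacity for a fixed number of collaborating users when the demands and the side information are each perfectly hidden. It concerns expected download, and it assumes that the identifiable classes are equal and of fixed size and that the other classes contribute a lower-order cost. In this regime, for $U\ge2$, our scheme downloads less than the collaborative scheme of [4] by a factor $\Omega(\ln\Gamma)$, and it also hides the side information. No scheme with these guarantees has a smaller leading term.

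The leading constant is governed by the rare event that several users want the same class and no single message is new to all of them. Theorem 4 shows that the constant nevertheless stays bounded as the number of users grows.

Section II gives the model. Section III treats one user, proves the lemma behind all our converses, and shows that the leak in [4] is unavoidable at its rate when there are many classes and few are unidentifiable. Section IV treats several users, and Section V concludes.

## II. System Model and Problem Setting

### A. System Model

The server stores independent messages $W^{(i,j)}$, each uniform on $\mathbb F^L$ for a finite field $\mathbb F$. Here $i\in[\Gamma]$ is the class and $j\in[\mu_i]$ is the subclass index. In Class $i$ the user holds the messages indexed by $S_i\subset[\mu_i]$, where $|S_i|=k_i<\mu_i$. We write $S=(S_1,\dots,S_\Gamma)$. As in [3], the desired class $V$ and the sets $S_i$ are independent and uniform.

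The first $\eta\ge1$ classes are *identifiable*, meaning that the query may depend on $S_1,\dots,S_\eta$. For these classes we assume $k_i\ge1$ and put
$$p_i=k_i/\mu_i,\qquad w_i=\ln(1/p_i).$$
We drop the subscripts when all identifiable classes have the same parameters.

### B. Problem Setting

The user forms a query $Q$ from $V,S_1,\dots,S_\eta$ and private randomness, independently of the message contents. The answer $A$ is an arbitrary function of $Q$ and the messages, and its length is determined by $Q$.

*Recovery* requires that, for every value of $(V,S,Q)$ of positive probability, some message of Class $V$ outside the side information be a function of $A$ and the messages held. As in [3], [4], the decoder may use all of $S$. The privacy constraints are
$$\text{[Demand privacy]}\qquad I(V;Q)=0,\tag{1}$$
$$\text{[Side information privacy]}\qquad I(S;Q)=0.\tag{2}$$
Constraint (1) is that of [4]. We measure $I(S;Q)$ in nats.

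**Definition 1.** The *download* $d$ of a scheme is the expected number of symbols in $A$ divided by $L$, and its *rate* is $1/d$. We write $d^*$ for the infimum of $d$ over all $L$ and all schemes satisfying recovery, (1) and (2). The *capacity* is $1/d^*$.

**Remark 1.** Constraints (1) and (2) are weaker than joint privacy, $I(V,S;Q)=0$. Under joint privacy, a fixed side information set must yield a new message in every class. This forces $d\ge\Gamma$, whether or not the classes are identifiable.

A class is *served outright* if the server sends either $k_i+1$ of its messages or $\mu_i-k_i$ parities of an MDS code on the class, whichever is shorter [3]. For large enough $L$, this gives a new message for every $S_i$. Serving all unidentifiable classes outright costs
$$d_{un}=\sum_{i>\eta}\min\{k_i+1,\mu_i-k_i\}.$$

## III. Main Results for a Single User

**Theorem 1.** *If every identifiable class has at most $\mu$ messages, then*
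$$\frac{\sum_{i\le\eta}w_i}{\ln\Gamma}-O\!\left(\frac{\Gamma}{\ln^2\Gamma}\right)\le d^*\le d_{un}+\frac{\sum_{i\le\eta}w_i}{\ln\Gamma}+O\!\left(\frac{\Gamma}{\ln^2\Gamma}\right).\tag{3}$$
*The implied constants depend only on $\mu$. The upper bound is achieved by a linear scheme with answers of fixed length.*

The next theorem drops (2) and measures how much a shorter scheme must leak.

**Theorem 2.** *Let all identifiable classes have parameters $(\mu,k)$, and put $c=\ln\mu+\mu w+1$. Every scheme with download $d$ that satisfies recovery and (1) has*
$$I(S;Q)\ge\frac{\eta^2w}{\Gamma d}-\ln\Gamma-c.\tag{4}$$
*If $\eta=\Gamma$ and $d\le\Gamma$ is a positive integer, some such scheme has*
$$I(S;Q)\le\max\left\{0,\frac{w\Gamma}{d}-\ln\Gamma\right\}+\ln(\mu+1).$$

### A. Achievability of Theorem 1

Choose disjoint groups $G_1,\dots,G_n$ of identifiable classes, leaving at least one of the $\Gamma$ classes ungrouped. Put $r_b=\Gamma-|G_1|-\dots-|G_{b-1}|$.

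Let $\pi_b$ be the law of independent bits $(z_i)_{i\in G_b}$ with $\Pr[z_i=1]=p_i$. For $i\in G_b$, let $e_i$ be the bit vector on $G_b$ whose only zero is at $i$. We require
$$\pi_b(e_i)\ge1/r_b\qquad\text{for all }i\in G_b.\tag{5}$$
Then
$$\pi_b'(z)=\frac{r_b\,\pi_b(z)-\mathbf 1[z=e_i\text{ for some }i\in G_b]}{r_{b+1}}$$
is a probability law. The query is generated by Algorithm 1.

> **Algorithm 1:** Query for desired class $v$
>
> 1. Independently for $b=1,\dots,n$, choose the bits $(z_i)_{i\in G_b}$:
>    - if $v\in G_b$, set them to $e_v$;
>    - if $v\in G_1\cup\dots\cup G_{b-1}$, draw them from $\pi_b$;
>    - otherwise, draw them from $\pi_b'$.
> 2. For each grouped class $i$, draw $\beta_i$ uniformly from $S_i$ if $z_i=1$, and from $[\mu_i]\setminus S_i$ if $z_i=0$.
> 3. Send the indices $\beta_i$.

The server returns $\sum_{i\in G_b}W^{(i,\beta_i)}$ for each $b$, and it serves the ungrouped classes outright.

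**Proof of correctness.** If $v\in G_b$, then $W^{(v,\beta_v)}$ is new and the user holds every other term of the $b$th sum. Otherwise Class $v$ is served outright. ∎

**Proof of privacy.** The pair $(V,z)$ is independent of $S$. Given this pair, the $\beta_i$ are independent and uniform, because the $S_i$ are. This proves (1).

We claim that, given $V\notin G_1\cup\dots\cup G_{b-1}$, the bits on $G_b,\dots,G_n$ have law $\pi_b\otimes\dots\otimes\pi_n$. By downward induction on $b$, their law is
$$\Big(\frac1{r_b}\sum_{i\in G_b}\mathbf 1_{e_i}+\frac{r_{b+1}}{r_b}\pi_b'\Big)\otimes\pi_{b+1}\otimes\dots\otimes\pi_n,$$
and the first factor equals $\pi_b$. Taking $b=1$ shows that, for each fixed $S$, the bits are independent with means $p_i$. The $\beta_i$ are then again independent and uniform, which proves (2). ∎

It remains to choose the groups, and we may assume $\Gamma>\mu^3$. Group the first $\eta'=\min\{\eta,\Gamma-\mu^3\}$ classes in order, making each $G_b$ as long as possible subject to $\sum_{i\in G_b}w_i\le\ln(r_b/\mu)$. This gives (5), since $1-p_i\ge1/\mu$. Since $w_i\le\ln\mu$, every group except the last has $\sum_{i\in G_b}w_i>\ln(r_b/\mu^2)$. Hence
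$$n\le1+\sum_{i\le\eta'}\frac{w_i}{\ln((\Gamma-i+1)/\mu^2)}\le\frac{\sum_{i\le\eta}w_i}{\ln\Gamma}+O\!\left(\frac\Gamma{\ln^2\Gamma}\right).$$
For the last step, put $r=\Gamma-i+1$. The terms with $r\le\sqrt\Gamma$ total $O(\sqrt\Gamma)$. Each other term exceeds $w_i/\ln\Gamma$ by $O(\ln(\mu^2\Gamma/r)/\ln^2\Gamma)$, and $\sum_{r\le\Gamma}\ln(\Gamma/r)\le\Gamma$. The ungrouped classes cost at most $d_{un}+\mu^4$, so the upper bound in (3) follows.

**Example 1.** In [4, Example 2], $\Gamma=5$ and $\eta=3$. The class sizes are $(7,6,8,9,9)$ and the side information sizes are $(3,4,5,2,3)$. Take $G_1=\{2,3\}$ and $G_2=\{1\}$. Then $\pi_1(e_2)=5/24$ and $\pi_1(e_3)=1/4$ both exceed $1/5$, and $\pi_2(e_1)=4/7$ exceeds $1/3$. Thus (5) holds, and the download is $2+3+4=9$.

**Note:** The rate in Example 1 is $1/9$, with the side information perfectly hidden. The scheme of [4] has rate $1/12$ without this guarantee, and that of [3] has rate $1/16$.

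### B. Converse of Theorem 1

Fix a query value $q$ and a message $(i,j)$ with $i\le\eta$. Consider tuples $Y$ consisting of one index set $Y_{i'}\subseteq[\mu_{i'}]$ for each identifiable class $i'\ne i$. Let $\mathcal F_{ij}(q)$ be the family of tuples $Y$ for which $W^{(i,j)}$ is a function of:

- the answer to $q$ and the messages indexed by $Y$;
- all other messages of Class $i$, and all messages of unidentifiable classes.

This family is increasing. If a user recovers $(i,j)$ as a new message, its side information in the classes $i'$ lies in $\mathcal F_{ij}(q)$. Let $h_{ij}(q)$ be the probability of $\mathcal F_{ij}(q)$ under the prior law of $S$.

**Lemma 1.** *The length of the answer to $q$, divided by $L$, is at least*
$$\sum_{i\le\eta}\sum_{j\le\mu_i}\frac{w_i}{\ln(1/h_{ij}(q))+\mu_iw_i+1},\tag{6}$$
*where terms with $h_{ij}(q)=0$ are zero.*

**Proof.** Fix $0<\theta\le1$. Independently for each identifiable class, let $Y_i$ be $[\mu_i]$ with probability $p_i^{\mu_i\theta}$, and otherwise $[\mu_i]$ with one uniform element removed. We first show that, on any set of identifiable classes, every increasing family $\mathcal F$ satisfies
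$$\Pr[Y\in\mathcal F]\ge\Pr[S\in\mathcal F]^\theta.\tag{7}$$

Consider one class and a nonempty $\mathcal F$. Let $t$ be the number of $j$ with $[\mu_i]\setminus\{j\}\notin\mathcal F$. Every member of $\mathcal F$ contains these $t$ elements, so $\Pr[S_i\in\mathcal F]\le p_i^t$. By the weighted AM–GM inequality,
$$\Pr[Y_i\in\mathcal F]=1-\frac t{\mu_i}+\frac t{\mu_i}p_i^{\mu_i\theta}\ge p_i^{t\theta}.$$
This proves (7) for one class. For an increasing function $G\ge0$, Minkowski's inequality then gives
$$\mathbb E\,G(Y_i)\ge\int_0^\infty\Pr[G(S_i)>x]^\theta\,dx\ge\big(\mathbb E\,G(S_i)^{1/\theta}\big)^\theta.$$
For several classes, condition on $Y_i$ and apply the induction hypothesis to the other classes. Then use the last inequality with $G(y)$ equal to the $\theta$th power of the prior probability of the section of $\mathcal F$ at $y$. This proves (7).

Now mark one uniform message in each identifiable class $i$, and give it an exponential time $\tau_i$ of rate $\mu_iw_i$, all choices being independent. List the unmarked messages first, and then the marked ones in decreasing order of $\tau_i$. Expand the mutual information between the answer and the messages by the chain rule along this list. Each message that is determined by the answer and its predecessors contributes $L$ symbols. So the normalized length is at least the expected number of such messages.

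Given that $(i,j)$ is marked and $\tau_i=\theta\le1$, its predecessors in the other identifiable classes are distributed as $Y$. By (7), it is counted with probability at least
$$\frac1{\mu_i}\int_0^1\mu_iw_i\,e^{-\mu_iw_i\theta}\,h_{ij}^\theta\,d\theta=w_i\,\frac{1-e^{-y}}y\ge\frac{w_i}{1+y},$$
where $y=\mu_iw_i+\ln(1/h_{ij})$. Summing over $(i,j)$ gives (6). ∎

Under (1) and (2), given $Q=q$, the event $V=i$ has probability $1/\Gamma$ and $S$ has its prior law. Recovery therefore gives $\sum_jh_{ij}(q)\ge1/\Gamma$, so some $h_{ij}(q)$ is at least $1/(\mu_i\Gamma)$. By Lemma 1,
$$d^*\ge\sum_{i\le\eta}\frac{w_i}{\ln\Gamma+\ln\mu_i+\mu_iw_i+1}.$$
This proves the lower bound in (3). ∎

### C. Proof of Theorem 2

Let $y_i(q)=\ln(1/\Pr[S\in\bigcup_j\mathcal F_{ij}(q)])$, with the probability taken under the prior. Given $Q=q$ and $V=i\le\eta$, the law of $S$ is supported on this union. Its divergence from the prior is thus at least $y_i(q)$. By (1),
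$$\frac1\Gamma\sum_{i\le\eta}\mathbb E\,y_i(Q)\le I(S;Q,V)\le I(S;Q)+\ln\Gamma.$$
Some $h_{ij}(q)$ is at least $e^{-y_i(q)}/\mu$. Lemma 1 and Jensen's inequality give
$$d\ge\sum_{i\le\eta}\mathbb E\,\frac w{y_i(Q)+c}\ge\frac{\eta w}{(\Gamma/\eta)(I(S;Q)+\ln\Gamma)+c},$$
and (4) follows.

For the scheme, split all classes into $d$ groups of size at most $\lceil\Gamma/d\rceil$. Run Algorithm 1 with $\pi_b$ in place of $\pi_b'$. Recovery and (1) hold as before.

Let $Z$ be the density of the law of $z$ with respect to $\pi=\bigotimes_b\pi_b$, that is,
$$Z(z)=\frac1\Gamma\sum_b\sum_{i\in G_b}\frac{\mathbf 1[z|_{G_b}=e_i]}{\pi_b(e_i)}.$$
Given $S$, the density of the query with respect to the uniform law is $Z(z)$, where $z_i=\mathbf 1[\beta_i\in S_i]$. Hence $I(S;Q)=\mathbb E_\pi[Z\ln Z]\le\ln\mathbb E_\pi Z^2$.

The events in $Z$ are disjoint within a group and independent across groups. Also $\pi_b(e_i)\ge e^{-w\Gamma/d}/\mu$. Thus $\mathbb E_\pi Z^2\le1+\mu e^{w\Gamma/d}/\Gamma$, which gives the stated bound. ∎

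**Remark 2.** Fix $\mu$, $k$, $k_{un}$ and $\Gamma-\eta$. By (4), every scheme with the rate of [4, Theorem 1] leaks $\Omega(\Gamma)$ nats about the side information.

## IV. Private Side Information in the Multi-User Scenario

There are now $U$ users. User $u$ has demand $V_u$ and side information $S^u$, distributed as in Section II and independently across users. As in [4], the users form one query together and receive one broadcast answer. Each user decodes with its own messages only.

We impose (1) and (2) on the whole vectors $V=(V_1,\dots,V_U)$ and $S=(S^1,\dots,S^U)$, and write $d_U^*$ for the optimal download. All identifiable classes have the same parameters $(\mu,k)$.

**Definition 2.** A *profile* is a vector $a\in(0,\infty]^\mu$, and its *cost* is $\|a\|=\sum_j1/a_j$. For a $k$-set $T\subset[\mu]$, put $a(T)=\min_{j\notin T}a_j$. The profile *fits* a tuple $\mathbf T=(T^1,\dots,T^r)$ of $k$-sets if
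$$a(T^1)+\dots+a(T^r)\le r.$$
Given tuples $\mathbf T_1,\dots,\mathbf T_U$ of lengths $1,\dots,U$, let $\operatorname{cost}(\mathbf T_1,\dots,\mathbf T_U)$ be the least cost of a profile that fits them all. Define
$$\lambda_U=\min\ \mathbb E\operatorname{cost}(\mathbf T_1,\dots,\mathbf T_U),\tag{8}$$
where the minimum is over all joint laws under which each $\mathbf T_r$ is uniform.

The all-ones profile fits every tuple, so $\operatorname{cost}\le\mu$. The least cost is attained, by compactness in the variables $1/a_j$, and (8) is then a finite linear program.

In the scheme below, the $j$th message of a class lies in a sum of about $a_j\ln\Gamma/w$ terms. Long sums are cheap, but a user can rarely cancel them.

**Theorem 3.** *Fix $U\ge1$ and $1\le k<\mu$. Let $\Gamma\to\infty$ with $d_{un}=o(\Gamma/\ln\Gamma)$, which includes the case $\eta=\Gamma$. Then*
$$d_U^*=(\lambda_U+o(1))\,\frac{\Gamma\ln(\mu/k)}{\ln\Gamma}.$$

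**Theorem 4.** *For $1\le k<\mu$, the sequence $\lambda_U$ is nondecreasing and has the following properties.*

1. *$\lambda_U=1$ if and only if $\mu>Uk$.*
2. *$\lambda_2=1+\binom k{\mu-k}\big/\binom\mu k$.*
3. *With $\phi_j=\binom{\mu-j}{k-j+1}\big/\binom\mu k$,*
$$\lim_{U\to\infty}\lambda_U=\Big(\sum_{j=1}^{k+1}\sqrt{\phi_j}\Big)^2<\frac{1+\sqrt p}{1-\sqrt p}.$$

In the proof of Theorem 3, we fix $\varepsilon\in(0,1)$ and take $\Gamma$ large. Implied constants depend on $U,\mu,k,\varepsilon$.

### A. Achievability of Theorem 3

It suffices to treat $\eta=\Gamma$. Otherwise, serve the unidentifiable classes outright and replace each by a dummy class of $\mu$ zero messages. The users draw fresh uniform side information sets for the dummy classes. This preserves recovery, (1) and (2), and adds $d_{un}$ to the download.

Let $\Omega$ be the set of $U$-tuples of $k$-subsets of $[\mu]$. The *state* of Class $i$ is $s_i=(s_i^1,\dots,s_i^U)\in\Omega$. We write $\mathbb E_s$ for expectation over uniform $s\in\Omega^\Gamma$.

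An optimal law in (8) gives a random profile $a$ that fits every $\mathbf T_r$ and has mean cost $\lambda_U$. Its law $\nu$ has finite support. Put
$$\psi_{a,r}(\mathbf T)=\frac{\Pr[\mathbf T_r=\mathbf T\mid a]}{\Pr[\mathbf T_r=\mathbf T]}.$$
This function has mean one over uniform $\mathbf T$, is at most $|\Omega|$, and vanishes unless $a$ fits $\mathbf T$. Moreover,
$$\sum_a\nu(a)\,\psi_{a,r}(\mathbf T)=1\qquad\text{for every }\mathbf T.\tag{9}$$

**The reference code.** Let $m=\lceil\ln^2\Gamma\rceil$. Form disjoint *blocks* of $m$ classes, assigning the profile $a$ to $\lfloor(1-1/m)\nu(a)\Gamma/m\rfloor$ blocks. The classes in no block form a set $B$, with $\xi:=|B|/\Gamma=(1+o(1))/m$. They are sent in full.

In a block with profile $a$, do the following for each $j$ with $a_j<\infty$. Split the $m$ messages with subclass index $j$ into as few sets as possible of size at most $\lceil(1-\varepsilon)a_j\ln\Gamma/w\rceil$, and send the sum of each set. The total length is at most
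$$\sum_a\frac{\nu(a)\Gamma}m\Big(\frac{mw\|a\|}{(1-\varepsilon)\ln\Gamma}+\mu\Big)+\mu|B|=\frac{\lambda_Uw\Gamma}{(1-\varepsilon)\ln\Gamma}+O\!\left(\frac\Gamma{\ln^2\Gamma}\right).\tag{10}$$
The code *serves* a demand vector $v$ and side information $s$ if every user can decode a new message of its desired class.

A *relabeling* permutes the classes and also permutes the messages within each class. Relabelings form a group $\mathcal G$, which acts on demand vectors and on side information.

**Lemma 2.** *There are functions $F_v:\Omega^\Gamma\to[0,\infty)$, for $v\in[\Gamma]^U$, such that:*

1. *if $F_v(s)>0$, the reference code serves $(v,s)$;*
2. *$\mathbb E_sF_v=1$ for every $v$, and $\Gamma^{-U}\sum_vF_v(s)=1$ for every $s$;*
3. *for uniform $\gamma\in\mathcal G$ and every $(v,s)$, we have $\mathbb E_\gamma F_{\gamma v}(\gamma s)\le1+O(\xi)$.*

We prove the lemma in the next subsection. By property 3, there is $\kappa=O(\xi)$ in $(0,1)$ such that $(1-\kappa)\,\mathbb E_\gamma F_{\gamma v}(\gamma s)\le1$ for all $(v,s)$.

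**The scheme.** Given $(v,s)$, the users send the relabeling $\gamma$ with probability
$$(1-\kappa)\,F_{\gamma v}(\gamma s)/|\mathcal G|.\tag{11}$$
The server then applies the reference code to the relabeled database. With the remaining probability, the users ask for the entire database.

**Proof of correctness.** A relabeling $\gamma$ is sent only if the reference code serves $(\gamma v,\gamma s)$, by property 1. The entire database serves everyone. ∎

**Proof of privacy.** By property 2, averaging (11) over $s$ with $v$ fixed gives $(1-\kappa)/|\mathcal G|$. So does averaging over $v$ with $s$ fixed. In both cases the request for the entire database therefore has probability $\kappa$. This proves (1) and (2). ∎

That request adds at most $\kappa\mu\Gamma=O(\Gamma/\ln^2\Gamma)$ to the expected download. Since $\varepsilon$ is arbitrary, (10) gives the upper bound of Theorem 3.

### B. Proof of Lemma 2

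**Step 1: Densities that serve the users.** For a nonempty set $J$ of users and a class $i$, we define a function $f_{J,i}(s)$. If $i\in B$, put $f_{J,i}=1$.

Otherwise let $a$ be the profile of the block of $i$, and let $s_i^J=(s_i^u)_{u\in J}$. Put $f_{J,i}=0$ if $\psi_{a,|J|}(s_i^J)=0$. In the remaining case, let $j_u$ be the first index outside $s_i^u$ that attains $a(s_i^u)$, and let $t_u$ be the number of other terms in the sum containing $(i,j_u)$. Put
$$f_{J,i}(s)=\psi_{a,|J|}(s_i^J)\prod_{u\in J}p^{-t_u}\,\mathbf 1[\text{User }u\text{ holds these }t_u\text{ terms}].$$
The terms of a sum lie in distinct classes, and the users are independent. Also $p^{-t_u}\le\Gamma^{(1-\varepsilon)a_{j_u}}$, and $a$ fits $s_i^J$. Hence
$$\mathbb E_s[f_{J,i}\mid s_i]=\psi_{a,|J|}(s_i^J),\qquad f_{J,i}\le|\Omega|\,\Gamma^{(1-\varepsilon)|J|}.\tag{12}$$

For a demand vector $v$, let $f_v$ be the product of $f_{J,i}$ over the demanded classes $i$, where $J=\{u:v_u=i\}$. The factors depend on disjoint sets of users, so $\mathbb E_sf_v=1$. We also have $f_v\le\Gamma^U$, and the code serves $(v,s)$ whenever $f_v(s)>0$.

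**Step 2: Their average is nearly one.** Put
$$Z=\Gamma^{-U}\sum_vf_v,\qquad Z_J=\Gamma^{-|J|}\sum_if_{J,i},\qquad\zeta=\Gamma^{-\varepsilon/8}.$$
The mean of $Z_J$ is $\Gamma^{1-|J|}\le1$. By (12), $Z_J$ is a constant plus independent contributions from the blocks, each lying in $[0,\Gamma^{-\varepsilon/2}]$.

Call $s$ *typical* if every $Z_J$ is within $\zeta$ of its mean. By Bernstein's inequality, $s$ is atypical with probability at most $2^{U+1}\exp(-\Gamma^{\varepsilon/4}/3)$.

Let $s$ be typical. The vectors $v$ that induce a given partition of the users contribute at most $\prod_JZ_J$ to $Z$, the product being over the parts. This is $O(\zeta)$ if some part has at least two users.

The vectors with distinct entries contribute $\prod_uZ_{\{u\}}$, minus those terms of the product in which a class is repeated. Those terms total at most $\binom U2\Gamma^{-\varepsilon/2}(1+\zeta)^{U-1}$. Therefore
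$$Z(s)=1+O(\zeta)\qquad\text{for typical }s.\tag{13}$$

**Step 3: Making the average exactly one.** A *type* is an orbit of $\Omega$ under the permutations of $[\mu]$. Call $s$ *good* if both of the following hold:

- **(a)** each type $\tau$ occurs in at most $(1+\Gamma^{-1/3})\Gamma|\tau|/|\Omega|$ classes;
- **(b)** for uniform $\gamma$, the probability that $\gamma s$ is atypical is at most $\Gamma^{-U-1}$.

Goodness is invariant under $\mathcal G$. Let $E$ be the set of $s$ that are both good and typical. Hoeffding's inequality for (a), and Markov's inequality with Step 2 for (b), give $\Pr[s\notin E]\le\Gamma^{-U-1}$. In particular, $\alpha:=\Pr[s\text{ is not good}]\le\Gamma^{-U-1}$.

For $v\notin B^U$, define
$$F_v=\frac{f_v\mathbf 1_E}{\mathbb E_s[f_v\mathbf 1_E]}.$$
Since $f_v\le\Gamma^U$, the denominator lies in $[1-1/\Gamma,1]$. Let
$$\sigma=1-\Gamma^{-U}\sum_{v\notin B^U}F_v.$$
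This function has mean $\xi^U$ and equals $1$ outside $E$. On $E$, (13) and the fact that $f_v=1$ for $v\in B^U$ give
$$\sigma=\xi^U+O(\zeta)=(1+o(1))\,\xi^U>0.\tag{14}$$

We assign this remainder to demands in $B^U$, which are always served. Fix $v^*\in B^U$ with distinct entries. For $v\in B^U$, put
$$F_v(s)=\begin{cases}\dfrac{1-\alpha\Gamma^U\,\mathbf 1[v=v^*]}{\xi^U-\alpha}\,\sigma(s)&\text{if }s\text{ is good},\\[2ex]\Gamma^U\,\mathbf 1[v=v^*]&\text{otherwise.}\end{cases}$$
These functions are nonnegative. They have mean one, because $\mathbb E_s[\sigma\mathbf 1_{\rm good}]=\xi^U-\alpha$. They also satisfy $\Gamma^{-U}\sum_{v\in B^U}F_v=\sigma$. Properties 1 and 2 follow.

**Step 4: Averaging over relabelings.** Fix $(v_0,s_0)$, and let $(v,s)=(\gamma v_0,\gamma s_0)$ for uniform $\gamma$. The distinct entries of $v$ form a uniform sample without replacement from $[\Gamma]$. If $s_0$ is not good, then
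$$\mathbb E_\gamma F_v(s)=\Gamma^U\Pr[v=v^*]\le1+O(1/\Gamma).$$

Now let $s_0$ be good. First condition on a value $v\in B^U$. Each possible value of $v$ has probability at least $\Gamma^{-U}$. So by (b), $s$ is atypical with conditional probability at most $1/\Gamma$. By (14), the conditional mean of $F_v(s)$ is $O(1)$.

Next condition on a value $v\notin B^U$ and on the states $x=(s_{v_1},\dots,s_{v_U})$ of the demanded classes. These states are determined by the permutations that $\gamma$ applies within the classes of $v_0$, so $x$ is independent of $v$.

Apart from $x$, the function $f_v$ depends on the states of at most $Um$ classes. Expose these one at a time. By (a), each takes any given value with conditional probability at most
$$\frac{(1+\Gamma^{-1/3})\,\Gamma}{|\Omega|\,(\Gamma-U-Um)}.$$
Their joint law is thus at most $1+O(\Gamma^{-1/4})$ times the uniform law, and
$$\mathbb E_\gamma[F_v(s)\mid v,x]\le(1+O(\Gamma^{-1/4}))\,\mathbb E_s[f_v\mid x].\tag{15}$$
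Since $\mathbb E_sf_v=1$, we always have $\mathbb E_s[f_v\mid x]\le|\Omega|^U=O(1)$.

Call $v$ *regular* if its distinct entries avoid $B$ and lie in distinct blocks. Irregular vectors have total probability $O(\xi+m/\Gamma)=O(\xi)$. By the bounds above, they contribute $O(\xi)$ to $\mathbb E_\gamma F_v(s)$.

For regular $v$, (12) gives
$$\mathbb E_s[f_v\mid x]=\prod_J\psi_{a^J,|J|}(x^J).$$
Here $J$ runs over the parts of the partition of the users induced by $v_0$. The profile $a^J$ is that of the class demanded by $J$, and $x^J$ is the side information of these users in that class.

The probability that $v$ is regular with prescribed profiles $(a^J)$ is at most $(1+O(1/\Gamma))\prod_J\nu(a^J)$. We sum over the profiles, using (9), (15) and the independence of $x$ and $v$. Regular vectors then contribute at most $1+O(\Gamma^{-1/4})$, which proves property 3. ∎

### C. Converse of Theorem 3

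Take any scheme, and define $h_{ij}(q)$ as in Section III-B using the prior of one user. Lemma 1 concerns only the answer function, so it still applies. For each identifiable class $i$, define a random profile $a^i$ by
$$a^i_j=\frac{\ln(1/h_{ij}(Q))+\mu w+1}{(1+\varepsilon)\ln\Gamma}.$$
Lemma 1 becomes
$$d\ge\frac w{(1+\varepsilon)\ln\Gamma}\sum_{i\le\eta}\mathbb E\|a^i\|.\tag{16}$$

Fix $i\le\eta$ and $r\le U$, and let $C$ be the event $V_1=\dots=V_r=i$. By (1), $\Pr[C\mid Q=q]=\Gamma^{-r}$ for every $q$.

By (2), given $Q=q$, the sets $S^1,\dots,S^r$ are independent and have their prior laws. So, given $Q=q$, the probability that $C$ occurs and each User $u\le r$ recovers a prescribed new message $(i,j_u)$ is at most
$$\prod_{u\le r}h_{ij_u}(q)=e^{r(\mu w+1)}\,\Gamma^{-(1+\varepsilon)\sum_ua^i_{j_u}}.$$
If $a^i$ does not fit $(S_i^1,\dots,S_i^r)$, the recovered messages satisfy $\sum_ua^i_{j_u}>r$. Summing over the at most $\mu^r$ such choices gives
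$$\Pr[a^i\text{ does not fit }(S_i^1,\dots,S_i^r)\mid C]\le(\mu e^{\mu w+1}\Gamma^{-\varepsilon})^r=O(\Gamma^{-\varepsilon}).$$

Conditioning on $C$ does not change the law of $a^i$, by (1). It also leaves $(S_i^1,\dots,S_i^r)$ uniform, because $V$ and $S$ are independent. For each $r$ we have thus coupled $a^i$ with a uniform tuple $\mathbf T_r$ that it fits with probability $1-O(\Gamma^{-\varepsilon})$.

Draw $\mathbf T_1,\dots,\mathbf T_U$ from these couplings, independently given $a^i$. Their joint law is admissible in (8). Since $\operatorname{cost}\le\mu$ always,
$$\lambda_U\le\mathbb E\|a^i\|+O(\Gamma^{-\varepsilon}).$$
Finally, $\eta\ge\Gamma-d_{un}=(1-o(1))\Gamma$. Substituting in (16), and letting $\Gamma\to\infty$ and then $\varepsilon\to0$, completes the proof of Theorem 3. ∎

### D. Proof of Theorem 4

Dropping the last tuple cannot increase the cost, so $\lambda_U$ is nondecreasing.

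We use the following observation twice. Suppose that every tuple of length at most $U$ is fitted by some permutation of a fixed profile $a$. Then $\lambda_U\le\|a\|$. To see this, choose for uniform $\mathbf T_r$ a uniformly random permutation among those that work. By symmetry, this permutation is uniform for every $r$. The tuples can therefore be coupled so that they all use the same permutation.

*Part 1.* A profile that fits $\mathbf T_1$ has an entry at most $1$, so its cost is at least $1$. If $\mu>Uk$, any $U$ of the $k$-sets miss a common index, and the observation applies to $(1,\infty,\dots,\infty)$. If $\mu\le Uk$, the sets in $\mathbf T_U$ cover $[\mu]$ with positive probability. A fitting profile then needs a second finite entry, so its cost exceeds $1$.

*Part 2.* The two sets of $\mathbf T_2$ cover $[\mu]$ with probability $\binom k{\mu-k}/\binom\mu k$. In that case, a fitting profile has entries $a_j+a_{j'}\le2$ with $j\ne j'$, and so costs at least $2$. For equality, let $\mathbf T_1$ be the first set of $\mathbf T_2$. Put the value $1$ on a common missing index if there is one, and otherwise on one missing index of each set. Make all other entries infinite.

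*Part 3.* The number $\phi_j$ is the probability that $j$ is the least index missing from a uniform $k$-set $T$. Let $\Lambda=(\sum_j\sqrt{\phi_j})^2$. Take $a_j=(\Lambda\phi_j)^{-1/2}$ for $j\le k+1$ and $a_j=\infty$ otherwise. Then $\|a\|=\Lambda$ and $\mathbb E\,a(T)\le\sum_j\phi_ja_j=1$.

For any tuple of length $r$, the average of $\sum_ua(T^u)$ over all permutations of $a$ is therefore at most $r$. Some permutation fits the tuple, and hence $\lambda_U\le\Lambda$.

Conversely, fix $\varepsilon\in(0,1)$. With probability tending to one as $U\to\infty$, every $k$-set occurs at least $(1-\varepsilon)U/\binom\mu k$ times in $\mathbf T_U$. A fitting profile, with its entries sorted increasingly, then satisfies $(1-\varepsilon)\sum_{j\le k+1}\phi_ja_j\le1$. By the Cauchy–Schwarz inequality, its cost is at least $(1-\varepsilon)\Lambda$. Thus $\lambda_U\to\Lambda$.

Finally, the least missing index exceeds $j$ with probability at most $p^j$. Comparison with the geometric law gives $\sum_j\phi_jp^{-(j-1)/2}\le1+\sqrt p$. The Cauchy–Schwarz inequality now gives
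$$\Lambda\le(1+\sqrt p)\sum_{j=1}^{k+1}p^{(j-1)/2}<\frac{1+\sqrt p}{1-\sqrt p}.\qquad∎$$

**Example 2.** Let $\mu=2$ and $k=1$. Theorem 4 gives $\lambda_1=1$, $\lambda_2=3/2$ and $\lambda_U\to2$.

For $U=3$, the two sets of $\mathbf T_2$ differ with probability $1/2$, which forces cost at least $2$. The tuple $\mathbf T_3$ is nonconstant with probability $3/4$. Up to order this forces $2a_1+a_2\le3$, and hence cost at least $1+2\sqrt2/3$. Taking $\mathbf T_1$ and $\mathbf T_2$ to be prefixes of $\mathbf T_3$ nests these two events and attains the bounds. Therefore
$$\lambda_3=\frac12\cdot2+\frac14\Big(1+\frac{2\sqrt2}3\Big)+\frac14=\frac32+\frac{\sqrt2}6.$$

**Note:** Running Algorithm 1 once for each user would give the constant $U$ in place of $\lambda_U$. For $U\ge2$, the collaborative scheme of [4, Theorem 5] downloads at least $\Gamma/2$ messages. Repeating the single-user scheme of [4] can be shorter than our scheme, but it does not hide the side information (Remark 2).

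## V. Conclusion

We determined the leading term of the expected download when a fixed number of collaborating users hide their demands and, separately, their side information. The result holds for many equal identifiable classes of fixed size, when any unidentifiable classes have a lower-order cost. Additional users cost nothing to first order exactly when $\mu>Uk$, and no fixed number of them raises the leading term by more than the factor $(1+\sqrt p)/(1-\sqrt p)$. The following questions are not settled here.

- Our bounds differ by $d_{un}$, so they do not give the leading constant when unidentifiable classes dominate the download.
- The multi-user scheme asks for the entire database with probability $O(1/\ln^2\Gamma)$. We do not know whether answers of fixed length can achieve the same constant.
- The converse of Theorem 3 applies perfect privacy to rare demand vectors. It does not show that $\lambda_U$ persists when $I(S;Q)$ is merely small.
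- Theorem 3 keeps $U$ and $\mu$ fixed. The capacity when they grow with $\Gamma$ remains to be found.
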